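\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\GkS}{\mathrm{GkS}}
\newcommand{\xh}{\hat{x}}
\newcommand{\nmm}[1]{\Vert #1 \Vert}
\newcommand{\nmeu}[1]{\Vert #1 \Vert_2}
\newcommand{\nmP}[1]{\Vert #1 \Vert_P}
\newcommand{\nmD}[1]{\Vert #1 \Vert_D}
\newcommand{\nmGL}[1]{\Vert #1 \Vert_{\mathrm{GL}}}
\newcommand{\halmos}{\hfill $\Box$\medskip}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Measurement Bounds for Compressed Sensing\\
With Decomposable Norms: A Sharp Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

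\begin{abstract}
Ahsen and Vidyasagar \cite{AV} showed that any decomposable norm can be used
to recover group $k$-sparse vectors in $\R^n$, provided the measurement
matrix is good enough.
The norms inside the groups are arbitrary in their theory, so they can be
designed together with the matrix.
We ask how many measurements such a joint design can save.
When the groups are large but still small compared with $k$, the answer is,
to leading order, none.
If the groups have size at most $l$, then every matrix and every decomposable
norm need at least $4k(1-k/n) - O(\sqrt{kl\log k})$ measurements to recover
all group $k$-sparse vectors.
The same holds for every norm that depends only on the norms of the groups.
The group LASSO with a Gaussian matrix attains the leading term for large
groups, whereas $2k$ measurements suffice for an unrestricted decoder.
We also give a lower bound on the null space constant of an arbitrary matrix
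in an arbitrary decomposable norm, which is again matched by the group LASSO.
\end{abstract}

\section{Introduction}\label{sec:intro}

Compressed sensing is concerned with recovering a sparse vector $x\in\R^n$
from $m<n$ linear measurements $y=Ax$.
Since \cite{CT05}, the usual decoder has been to minimize a norm over the
solutions of $Az=y$; the book \cite{FR13} gives a full account.
A vector with $k$ nonzero components is determined by $2k$ generic
measurements, but $\ell_1$-norm minimization needs of the order of
$k\log(n/k)$ measurements to recover all such vectors, whatever the matrix
\cite{FPRU}.

Suppose now that the indices are partitioned into groups, and that $x$ is
supported on a union of groups of total size at most $k$.
The $\ell_1$-norm is then commonly replaced by the group LASSO norm
\cite{YL06}, and for large groups the logarithm disappears.
Stojnic, Parvaresh and Hassibi \cite{SPH09} and Stojnic
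\cite{Stojnic09,Stojnic13} computed recovery thresholds for Gaussian matrices
and groups of equal size.
With $k/n\le 1/2$ fixed and the group size tending to infinity, the number of
measurements that suffices to recover all group sparse vectors approaches
\begin{equation}\label{eq:curve}
m = 4k\left(1-\frac kn\right).
\end{equation}
For $k\ll n$ this is twice the number needed to determine $x$.

The known lower bounds for \emph{arbitrary} matrices do not account for this
factor.
Ayaz, Dirksen and Rauhut \cite[Theorem 2.4]{ADR} considered $g$ groups of
size $l$, and proved that the group LASSO needs
\begin{equation}\label{eq:ADR}
m \ge c_1 s\log\frac{g}{32s} + c_3 sl ,
\qquad c_1\approx 0.46,\quad c_3\approx 0.18,
\end{equation}
to recover all vectors with $4s$ nonzero groups.
Dirksen and Ullrich \cite{DU18} obtained the same order for arbitrary stable
decoders.
These results settle the order of $m$.
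However, here $k=4sl$, so for large groups \eqref{eq:ADR} is weaker than the
elementary bound $m\ge 2k$.

The matrix is not the only thing that can be designed.
Building on \cite{NRWY12}, Ahsen and Vidyasagar \cite{AV} derived error
bounds for all decomposable and $\gamma$-decomposable penalty norms; see also
\cite{RV19}.
Their framework allows any norm whatsoever on each group.
This raises the question of whether some matrix, together with group norms
tailored to it, can bring \eqref{eq:curve} down towards $2k$.
The choice of a best penalty is studied in \cite{TGV}, but with criteria that
do not depend on the matrix, and we know of no earlier treatment of the joint
problem.
We prove the following.
\begin{enumerate}
\item No pair consisting of a matrix and a decomposable norm improves on
\eqref{eq:curve} by more than $30\sqrt{kl\log k}$, where $l$ is the largest
group size.
The groups may have different sizes.
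The bound remains true if the norms of the groups are combined by an
arbitrary monotone norm instead of being added.
\item The null space constant of every matrix, in every decomposable norm,
obeys an explicit lower bound.
This gives a converse for all $\gamma$-decomposable norms as well.
\item For large groups, the group LASSO with a Gaussian matrix matches both
the bound on $m$ in item 1 and the bound on the null space constant in item 2.
\end{enumerate}
The first two items are the main contribution.
The third is proved by the standard method of \cite{Gordon,RV08,Stojnic09},
and is included to establish sharpness for unequal groups and for $k=o(n)$.

The bounds in \cite{FPRU,ADR} come from packing arguments.
Our proof instead starts from the null vectors supported on about $m$
indices, which every matrix has.
We interpolate them by a polynomial that has one variable for each group and
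is affine in each variable, and evaluate this polynomial at a differently
distributed random point.
The result is a null vector that carries a large share of its norm on about
$k$ indices.
It is controlled through the fact that the first two moments of such a
polynomial depend only on the first two moments of its independent inputs.
This fact is a basic tool in the analysis of Boolean functions
\cite{MOO,ODonnell}.

\section{Preliminaries}\label{sec:prelim}

We use the terminology of \cite{AV}.
Let $\Gc=\{G_1,\ldots,G_g\}$ be a partition of $\{1,\ldots,n\}$, and put
$l:=\max_i|G_i|$.
Throughout, $k$ is an integer with
\[
2\le k\le n/2, \qquad l\le k ,
\]
and logarithms are natural.
For $S\subseteq\{1,\ldots,g\}$ write $G_S=\bigcup_{i\in S}G_i$.
The vector $x_\Lambda$ agrees with $x$ on $\Lambda$ and vanishes elsewhere.

\begin{definition}
A set $\Lambda$ is \textbf{group $k$-sparse} if $\Lambda=G_S$ for some $S$
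and $|\Lambda|\le k$.
The family of these sets, including the empty set, is written $\GkS$.
A vector is \textbf{group $k$-sparse} if it vanishes outside some member of
$\GkS$.
\end{definition}

Thus $k$ counts indices rather than groups.
The \textbf{group $k$-sparsity index} of $x$ is
$\sigma_{k,\Gc}(x,\nmm{\cdot}):=\min_{\Lambda\in\GkS}\nmm{x_{\Lambda^c}}$.

\begin{definition}
Let $\gamma\in(0,1]$.
A norm on $\R^n$ is \textbf{$\gamma$-decomposable} if
\begin{equation}\label{eq:gdec}
\nmm{u+v}\ge\nmm{u}+\gamma\nmm{v}
\end{equation}
for all $u,v$ supported on disjoint unions of groups.
It is \textbf{decomposable} if this holds with $\gamma=1$, or equivalently if
$\nmm{x}=\sum_i\nmm{x_{G_i}}$ for all $x$.
\end{definition}

The $\ell_1$-norm, the sparse group LASSO norm and the tree-structured norms
treated in \cite{AV} are decomposable.
So is the group LASSO norm, which we take with the weights of \cite{YL06}:
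\begin{equation}\label{eq:GL}
\nmGL{x}:=\sum_{i=1}^g\sqrt{|G_i|}\,\nmeu{x_{G_i}} .
\end{equation}
Our main theorem applies to the following larger class.

\begin{definition}
A norm on $\R^n$ is \textbf{composite} if $\nmm{x}$ depends only on the
numbers $\nmm{x_{G_1}},\ldots,\nmm{x_{G_g}}$.
\end{definition}

Call a norm $\Phi$ on $\R^g$ \textbf{monotone} if $\Phi(t)\le\Phi(t')$
whenever $|t_i|\le|t_i'|$ for all $i$.

\begin{lemma}\label{lem:comp}
Every composite norm can be written as
\begin{equation}\label{eq:Phi}
\nmm{x}=\Phi(\nmm{x_{G_1}},\ldots,\nmm{x_{G_g}}),
\end{equation}
where $\Phi$ is a monotone norm that equals $1$ at each standard basis
vector.
Conversely, if $\Phi$ is any monotone norm and $\nmm{\cdot}_{(i)}$ is any
norm on $\R^{G_i}$, then
$x\mapsto\Phi(\nmm{x_{G_1}}_{(1)},\ldots,\nmm{x_{G_g}}_{(g)})$ is a composite
norm.
\end{lemma}

\textbf{Proof:}
Choose vectors $e_i$ of norm one with $\supp(e_i)\subseteq G_i$, and put
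$\Phi(t)=\nmm{\sum_it_ie_i}$.
Since the norm is composite, \eqref{eq:Phi} holds and $\Phi$ is even in each
variable.
An even convex function on $\R$ is nondecreasing on $[0,\infty)$, so $\Phi$
is monotone.
For the converse, monotonicity gives the triangle inequality, and the new
norm of $x_{G_i}$ is a fixed positive multiple of $\nmm{x_{G_i}}_{(i)}$.
\halmos

Decomposable norms correspond to $\Phi=\nmm{\cdot}_1$.
A sorted $\ell_1$-norm gives group SLOPE \cite{BGSB}.
Sums of Euclidean norms over arbitrarily overlapping unions of groups are
composite.
More generally, so is every norm that is invariant under orthogonal changes
of basis within the groups.

\section{Problem Formulation}\label{sec:prob}

The designer is given $\Gc$ and $k$, and chooses two things:
\begin{itemize}
\item a \emph{measurement matrix} $A\in\R^{m\times n}$, on which no
normalization or restricted isometry condition is imposed;
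\item a \emph{penalty norm} $\nmP{\cdot}$, which may depend on $A$ and need
not be efficiently computable.
\end{itemize}
The vector $x$ is then estimated by
\begin{equation}\label{eq:prog}
\xh\in\argmin_{z\in\R^n}\nmP{z}\quad\mbox{s.t. } Az=Ax .
\end{equation}
The pair $(A,\nmP{\cdot})$ achieves \textbf{exact recovery} if every group
$k$-sparse $x$ is the unique solution of \eqref{eq:prog}.
We wish to find the least $m$ for which this is possible.
The error bounds of \cite{AV} have the form
\[
\nmeu{\xh-x}\le D_1\sigma_{k,\Gc}(x,\nmm{\cdot})+D_2\epsilon ,
\]
where $\epsilon$ is the noise level.
Any such bound implies exact recovery, so our lower bounds on $m$ apply to it
regardless of the size of $D_1$ and $D_2$.

For $m<n$ and a decomposable norm $\nmD{\cdot}$, define the
\textbf{null space constant}
\begin{equation}\label{eq:mu}
\mu_k(A,\nmD{\cdot}):=\max_{\Lambda\in\GkS}\;
\max_{h\in\ker A\setminus\{0\}}\frac{\nmD{h_\Lambda}}{\nmD{h}} .
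\end{equation}
Its role is the same as in conventional sparsity \cite[Chapter 4]{FR13}.
Suppose $\nmP{\cdot}=\nmD{\cdot}$ and $\mu_k<1/2$.
Let $h=\xh-x$, and let $\Lambda$ attain the sparsity index $\sigma$ of $x$.
Then
\[
\nmD{x_\Lambda}+\sigma\ge\nmD{x+h}\ge
\nmD{x_\Lambda}-\nmD{h_\Lambda}+\nmD{h_{\Lambda^c}}-\sigma ,
\]
and therefore
\begin{equation}\label{eq:err}
\nmD{\xh-x}\le\frac{2}{1-2\mu_k}\,\sigma_{k,\Gc}(x,\nmD{\cdot}) .
\end{equation}
In particular, $\mu_k<1/2$ implies exact recovery.

The results are expressed through two functions.
For real numbers $0<\kappa\le n/2$, $0<\nu\le n$ and $0<\gamma\le1$, put
\begin{align}
\Psi(\kappa,\nu)&:=\frac\kappa n+
\sqrt{\frac\kappa n\Bigl(1-\frac\kappa n\Bigr)\Bigl(\frac n\nu-1\Bigr)} ,
\label{eq:Psi}\\
M_\gamma(\kappa)&:=(1+\gamma)^2\,\kappa\,
\frac{n-\kappa}{n-(1-\gamma^2)\kappa} .\label{eq:M}
\end{align}
Note that $\Psi$ increases with $\kappa$ and decreases with $\nu$, and that
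$M_1(k)$ is the right side of \eqref{eq:curve}.
The two functions are related by
\begin{equation}\label{eq:inv}
\Psi(\kappa,\nu)\le\frac1{1+\gamma}
\quad\Longleftrightarrow\quad \nu\ge M_\gamma(\kappa),
\end{equation}
and likewise with strict inequalities.
Indeed, with $q=\kappa/n\le1/(1+\gamma)$, the left side is equivalent to
\[
q(1-q)\frac n\nu\le q(1-q)+\Bigl(\frac1{1+\gamma}-q\Bigr)^2
=\frac{1-(1-\gamma^2)q}{(1+\gamma)^2} .
\]
Taking $\nu=n$ in \eqref{eq:inv} shows that $M_\gamma(\kappa)\le n$.
Finally, define
\begin{equation}\label{eq:kminus}
k_-:=k-4\sqrt{kl\log n} .
\end{equation}

\section{Main Results}\label{sec:main}

We state two theorems and two corollaries, and then comment on them together.

\begin{theorem}\label{thm:main}
Suppose that
\begin{enumerate}
\item the norm $\nmP{\cdot}$ is composite (for instance, decomposable), and
\item $A\in\R^{m\times n}$, and the pair $(A,\nmP{\cdot})$ achieves exact
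recovery.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
m\ge 4k\Bigl(1-\frac kn\Bigr)-30\sqrt{kl\log k} .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:nsc}
Suppose that $m<n$ and $k_->0$.
Then, for every $A\in\R^{m\times n}$ and every decomposable norm
$\nmD{\cdot}$,
\begin{equation}\label{eq:nsc}
\mu_k(A,\nmD{\cdot})\ge\min\{1,\Psi(k_-,m+1)\} .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:gamma}
\textbf{($\gamma$-Decomposable Norms)}
Suppose that $\nmP{\cdot}$ is $\gamma$-decomposable, but not necessarily
composite, and that $(A,\nmP{\cdot})$ achieves exact recovery.
Then
\begin{equation}\label{eq:gamma}
m\ge M_\gamma(k)-30\sqrt{kl\log k} .
\end{equation}
\end{corollary}

\begin{corollary}\label{cor:sharp}
\textbf{(Optimality of the Group LASSO)}
Consider a sequence of triples $(n,k,\Gc)$ along which
\begin{equation}\label{eq:regime}
l\log k=o(k)\qquad\mbox{and}\qquad\log|\GkS|=o(k).
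\end{equation}
Then the least $m$ for which some matrix and some composite norm achieve
exact recovery is
\[
(1+o(1))\,4k\Bigl(1-\frac kn\Bigr).
\]
The same is true if the norm is required to be decomposable, or to be
$\nmGL{\cdot}$.
\end{corollary}

The following remarks describe the scope of these results.
\begin{enumerate}
\item If every group has at least $l_{\min}$ elements, then there are at most
$n/l_{\min}$ groups, and a member of $\GkS$ contains at most $k/l_{\min}$ of
them.
Hence $\log|\GkS|\le(k/l_{\min})\log(en/k)$.
So \eqref{eq:regime} holds whenever
\[
\log(en/k)\ll l_{\min}\le l\ll k/\log k .
\]
In this range, $m=n/2$ measurements allow $k/n$ to approach
$(1-1/\sqrt2)/2\approx0.146$ and no more, although they suffice to determine
$x$ up to $k/n=1/4$.

\item Some restriction on the norm is necessary, as the following elementary
observation shows.
Let $A$ have $2k$ rows, with any $2k$ columns independent.
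Take as unit ball the convex hull of the group $k$-sparse vectors $a$ with
$\nmeu{Aa}=1$.
Let $x$ be one of these vectors, and let $z$ be a point of the ball with
$Az=Ax$.
Then the unit vector $Ax$ is a convex combination of unit vectors $Aa$.
Each $Aa$ that occurs must equal $Ax$, so each $a$ equals $x$, and $z=x$.
Thus exact recovery holds with $m=2k$, and convexity alone does not force
\eqref{eq:main}.

\item The correction term in \eqref{eq:main} cannot be omitted.
Let all groups have size $k$.
Choose $A$ with $2k$ rows so that the columns in each group are orthonormal,
and the spans of any two groups meet only at $0$.
If $h\in\ker A$ is nonzero, the triangle inequality gives
$\nmeu{h_{G_i}}\le\sum_{j\ne i}\nmeu{h_{G_j}}$, and equality would place a
nonzero vector in two of the spans.
So the group LASSO achieves exact recovery with $m=2k$.

\item Theorem \ref{thm:main} extends to any finite, convex and coercive
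penalty $R$ that depends only on some norms $\nmm{x_{G_i}}_{(i)}$ of the
groups, such as a group elastic net.
Indeed, the set $\{R\le R(0)+1\}$ is the unit ball of a composite norm, and
this norm achieves exact recovery if $R$ does.

\item For $k\ll n$, the leading term in \eqref{eq:gamma} is $(1+\gamma)^2k$,
which exceeds $2k$ when $\gamma>\sqrt2-1$.
We do not claim that this is sharp for $\gamma<1$.
\end{enumerate}

\section{Proofs of Main Results}\label{sec:proofs}

Both theorems rest on the construction of a random null vector, which is
carried out in the next two lemmas.
A map on $\R^g$ is called \textbf{multi-affine} if it is affine in each
variable separately.
Such a map can be prescribed arbitrarily on a grid $\{0,c\}^g$ with $c\ne0$,
and is determined by its values there.

\begin{lemma}\label{lem:poly}
Let $A\in\R^{m\times n}$ and $m/n<p<1$.
Equip $K=\ker A$ with any inner product $\langle\cdot,\cdot\rangle$, with
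associated norm $|\cdot|$.
Then there is a multi-affine map $V:\R^g\to K$ with the following properties.
\begin{enumerate}
\item For each $i$ we have $V(t)_{G_i}=t_i\,u_i(t)$, where $u_i$ does not
depend on $t_i$.
\item If $X=(X_1,\ldots,X_g)$ has independent components with $\E X_i=1$ and
$\E X_i^2=1/p$, then
\begin{equation}\label{eq:moments}
|\E V(X)|=1,\qquad \E|V(X)|^2\le\frac{n}{pn-m} .
\end{equation}
\end{enumerate}
\end{lemma}

\textbf{Proof:}
For $b\in\{0,1/p\}^g$ put $B=\{i:b_i\ne0\}$, and let $P_b$ be the orthogonal
projection of $K$ onto the subspace $\{h\in K:\supp(h)\subseteq G_B\}$.
This subspace has dimension at least $|G_B|-m$.
Let $b$ be random, with independent components that equal $1/p$ with
probability $p$.
Then $\E P_b$ is self-adjoint, and its trace is at least
$\E|G_B|-m=pn-m$.
Since $\dim K\le n$, it has an eigenvector $z$ with $|z|=1$ and eigenvalue
$\lambda\ge(pn-m)/n$.
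Define $V:\R^g\to K$ to be the multi-affine map such that
\[
V(b)=\lambda^{-1}P_bz\qquad\mbox{for all }b\in\{0,1/p\}^g .
\]

To prove the first property, write $V(t)_{G_i}=c_i(t)+t_iu_i(t)$, where $c_i$
and $u_i$ are multi-affine and do not involve $t_i$.
At a grid point with $b_i=0$, the vector $P_bz$ vanishes on $G_i$.
Hence $c_i$ vanishes on the whole grid, and so it is identically zero.

To prove the second, expand $V(t)=\sum_Ta_T\prod_{i\in T}t_i$, where $T$
ranges over the subsets of $\{1,\ldots,g\}$ and $a_T\in K$.
By independence,
\[
\E V(X)=\sum_Ta_T,\qquad
\E|V(X)|^2=\sum_{T,T'}p^{-|T\cap T'|}\langle a_T,a_{T'}\rangle .
\]
These two quantities are therefore the same for every admissible $X$.
The random vector $b$ is admissible, and for it
\[
\E V(b)=z,\qquad
\E|V(b)|^2=\lambda^{-2}\,\E\langle z,P_bz\rangle=\lambda^{-1} .
\]
This gives \eqref{eq:moments}.
\halmos

A function $w$ on the subsets of $\{1,\ldots,g\}$ is said to
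\textbf{ignore $i$} if $w(S\cup\{i\})=w(S\setminus\{i\})$ for all $S$.

\begin{lemma}\label{lem:random}
Let $A\in\R^{m\times n}$, and let $\nmD{\cdot}$ be decomposable.
Suppose that $m<n$, that $k_->0$, and that $\ker A$ contains no nonzero group
$k$-sparse vector.
Then there exist a number
\begin{equation}\label{eq:psi}
\psi\ge\Psi(k_-,m+1)+\frac1n ,
\end{equation}
a random set $S\subseteq\{1,\ldots,g\}$, and a vector $v=v(S)\in\ker A$ such
that the following hold.
\begin{enumerate}
\item For every $i$ and every function $w$ that ignores $i$,
\begin{equation}\label{eq:balance}
\E\bigl[\mathbf 1_{\{i\in S\}}\,w(S)\nmD{v_{G_i}}\bigr]
=\psi\,\E\bigl[w(S)\nmD{v_{G_i}}\bigr] .
\end{equation}
\item We have
\begin{equation}\label{eq:tail}
\E\nmD{v}\ge1,\qquad
\E\bigl[\mathbf 1_{\{|G_S|>k\}}\nmD{v}\bigr]\le\frac1{2n^2} .
\end{equation}
\end{enumerate}
\end{lemma}

\textbf{Proof:}
Put $r=\sqrt{kl\log n}$, so that $k_-=k-4r$ and $r\ge l$.
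From $k>4r$ we get $r^2>4r\log n$, and so $r>4\log4>5$ and $n\ge2k>40$.
A maximal member of $\GkS$ has at least $k-l+1$ elements, and the
corresponding columns of $A$ are independent.
Hence $m\ge k-l+1\ge k_-+1$.
Define
\[
p=\frac{m+1/2}{n},\qquad q=\frac{k_-+1}{n},\qquad
\psi=q+\sqrt{q(1-q)(1/p-1)} .
\]
Then $0<q\le1/2$ and $q\le p<1$.
Comparison with \eqref{eq:Psi} gives \eqref{eq:psi}, and $q\le p$ gives
$\psi\le1$.

Let $S$ contain each $i$ independently with probability $q$, and set
\[
X_i=\frac\psi q\quad\mbox{if }i\in S,\qquad
X_i=\frac{1-\psi}{1-q}\quad\mbox{if }i\notin S .
\]
These variables are independent and nonnegative, and
\[
\E X_i=1,\qquad
\E X_i^2=1+\frac{(\psi-q)^2}{q(1-q)}=\frac1p,\qquad
\E[\mathbf 1_{\{i\in S\}}X_i]=\psi .
\]
John's theorem \cite{John} states that a normed space of dimension $d$
carries an inner product norm with $|h|\le\nmm{h}\le\sqrt d\,|h|$.
So we can choose an inner product on $\ker A$ for which
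\begin{equation}\label{eq:john}
|h|\le\nmD{h}\le\sqrt n\,|h| .
\end{equation}
Let $V$ be the map given by Lemma \ref{lem:poly} for this inner product, and
put $v=V(X)$.

We have $\nmD{v_{G_i}}=X_i\nmD{u_i(X)}$.
The product $w(S)\nmD{u_i(X)}$ is a function of $S\setminus\{i\}$, so it is
independent of the event $\{i\in S\}$.
Hence both sides of \eqref{eq:balance} equal
$\psi\,\E[w(S)\nmD{u_i(X)}]$.

Next, \eqref{eq:moments} and \eqref{eq:john} give
\[
\E\nmD{v}\ge|\E v|=1,\qquad \E\nmD{v}^2\le2n^2 .
\]
The variable $|G_S|$ is a sum of independent terms with values in $[0,l]$.
Its mean is $qn$ and its variance is at most $lqn$.
Put $\Delta=k-qn=4r-1$, and note that $\Delta\ge3.8r$.
Bernstein's inequality yields
\[
\Pr\{|G_S|>k\}\le\exp\Bigl(-\frac{\Delta^2}{2l(qn+\Delta/3)}\Bigr)
\le\exp\Bigl(-\frac{14r^2}{2kl}\Bigr)=n^{-7} .
\]
By the Cauchy--Schwarz inequality, the second expectation in \eqref{eq:tail}
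is at most $\sqrt2\,n^{-5/2}$.
This is less than $1/(2n^2)$ because $n>8$.
\halmos

\textbf{Proof of Theorem \ref{thm:nsc}:}
If $\ker A$ contains a nonzero group $k$-sparse vector, then $\mu_k=1$.
Otherwise, take $\psi$, $S$ and $v$ from Lemma \ref{lem:random}.
Sum \eqref{eq:balance} over $i$ with $w\equiv1$, and apply \eqref{eq:mu} on
the event $|G_S|\le k$.
This gives
\[
\psi\,\E\nmD{v}=\E\nmD{v_{G_S}}\le\mu_k\,\E\nmD{v}+\frac1{2n^2} .
\]
Since $\E\nmD{v}\ge1$, it follows that $\mu_k\ge\psi-1/n$.
Now \eqref{eq:psi} completes the proof.
\halmos

For a composite norm, the constant $\mu_k$ is replaced by a null space
inequality with weights that depend on the support.
What matters is that the weight of a group does not depend on whether that
group itself belongs to the support.

\begin{lemma}\label{lem:weights}
Suppose that $\nmP{\cdot}$ is composite and that $(A,\nmP{\cdot})$ achieves
exact recovery.
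Fix $j\in\{1,\ldots,g\}$.
Then there are functions $w_1,\ldots,w_g$ with values in $[0,1]$ such that
$w_i$ ignores $i$ for each $i$, $w_j\ge1/2$, and
\begin{equation}\label{eq:wnsp}
\sum_{i\in S}w_i(S)\nmP{h_{G_i}}\le\sum_{i\notin S}w_i(S)\nmP{h_{G_i}}
\end{equation}
whenever $h\in\ker A$ and $|G_S|\le k$.
\end{lemma}

\textbf{Proof:}
Let $\Phi$ be as in Lemma \ref{lem:comp}.
Define $a\in\R^g$ by $a_j=2g$ and $a_i=1$ for $i\ne j$, and put
\[
w_i(S)=\frac{\Phi(a_{S\cup\{i\}})-\Phi(a_{S\setminus\{i\}})}{a_i} .
\]
By construction, $w_i$ ignores $i$.
Monotonicity gives $w_i\ge0$, and the triangle inequality gives $w_i\le1$.
Also $\Phi(a_{S\cup\{j\}})\ge2g$ and $\Phi(a_{S\setminus\{j\}})\le g$, so
$w_j\ge1/2$.

Now let $h\in\ker A$ and $|G_S|\le k$, and put $t_i=\nmP{h_{G_i}}/a_i$.
After rescaling $h$ we may assume that $\sum_it_i\le1$.
Choose $x$ supported on $G_S$ such that, for each $i\in S$, we have
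$\nmP{x_{G_i}}=a_i$, and $x_{G_i}$ is a negative multiple of $h_{G_i}$ if the
latter is nonzero.
Then $\nmP{x}=\Phi(a_S)$.
The norm of $(x+h)_{G_i}$ is $a_i(1-t_i)$ for $i\in S$, and $a_it_i$ for
$i\notin S$.
So the vector of these norms is the convex combination
\[
\Bigl(1-\sum_{i=1}^gt_i\Bigr)a_S+\sum_{i\in S}t_i\,a_{S\setminus\{i\}}
+\sum_{i\notin S}t_i\,a_{S\cup\{i\}} .
\]
Exact recovery of $x$ and the convexity of $\Phi$ now give
\[
0\le\nmP{x+h}-\nmP{x}\le
\sum_{i\notin S}t_ia_iw_i(S)-\sum_{i\in S}t_ia_iw_i(S),
\]
which is \eqref{eq:wnsp}.
\halmos

\textbf{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:gamma}:}
In the case of Theorem \ref{thm:main}, give the parameter $\gamma$ the value
$1$, so that \eqref{eq:main} coincides with \eqref{eq:gamma}.
In both cases define the decomposable norm $\nmD{x}=\sum_i\nmP{x_{G_i}}$.
We first show that, if $m<n$ and $k_->0$, then
\begin{equation}\label{eq:goal}
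\Psi(k_-,m+1)\le\frac1{1+\gamma} .
\end{equation}

Suppose that $\nmP{\cdot}$ is composite.
Exact recovery excludes nonzero group $k$-sparse null vectors, so Lemma
\ref{lem:random} provides $\psi$, $S$ and $v$.
By \eqref{eq:tail} there is an index $j$ with $\E\nmP{v_{G_j}}\ge1/n$.
Take the weights of Lemma \ref{lem:weights} for this $j$, and put
\[
W=\sum_{i=1}^gw_i(S)\nmP{v_{G_i}},\qquad
W'=\sum_{i\in S}w_i(S)\nmP{v_{G_i}} .
\]
The term $i=j$ shows that $\E W\ge1/(2n)$, and \eqref{eq:balance} shows that
$\E W'=\psi\,\E W$.
If $|G_S|\le k$, then $W'\le W/2$ by \eqref{eq:wnsp}.
In every case $W'\le\nmD{v}$.
Hence \eqref{eq:tail} gives
\[
\psi\,\E W\le\frac12\,\E W+\frac1{2n^2} .
\]
Therefore $\psi\le1/2+1/n$, and \eqref{eq:goal} follows from \eqref{eq:psi}.

Suppose instead that $\nmP{\cdot}$ is $\gamma$-decomposable.
Adding one group at a time in \eqref{eq:gdec} shows that
$\gamma\nmD{x}\le\nmP{x}\le\nmD{x}$.
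Let $h\in\ker A$ and $\Lambda\in\GkS$.
Since $Ah_\Lambda=A(-h_{\Lambda^c})$, exact recovery gives
\[
\gamma\nmD{h_\Lambda}\le\nmP{h_\Lambda}\le\nmP{h_{\Lambda^c}}
\le\nmD{h_{\Lambda^c}} .
\]
Thus $\mu_k(A,\nmD{\cdot})\le1/(1+\gamma)<1$, and \eqref{eq:goal} follows from
Theorem \ref{thm:nsc}.

The rest of the proof is common to the two cases.
By \eqref{eq:inv} and \eqref{eq:goal}, we have $m+1\ge M_\gamma(k_-)$.
The ratio $M_\gamma(\kappa)/\kappa$ is decreasing in $\kappa$ and is at most
$4$.
Therefore
\begin{equation}\label{eq:logn}
m+1\ge M_\gamma(k)-16\sqrt{kl\log n} .
\end{equation}
This inequality also holds if $m\ge n$, because $M_\gamma(k)\le n$.
It holds if $k_-\le0$ as well, because its right side is then at most $0$.

It remains to replace $\log n$ by a multiple of $\log k$.
If $n>k^2$, choose a union of groups whose size $n'$ satisfies
$k^2\le n'<k^2+k\le k^3$, and restrict the matrix and the norm to these
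indices.
All hypotheses are preserved, so \eqref{eq:logn} holds with $n'$ in place of
$n$.
The value of $M_\gamma(k)$ computed with $n'$ is at least
$(1+\gamma)^2(k-1)$, while the value computed with $n$ is at most
$(1+\gamma)^2k$.
So, whether or not $n>k^2$,
\[
m\ge M_\gamma(k)-5-16\sqrt3\,\sqrt{kl\log k} .
\]
For $k\ge4$ we have $(30-16\sqrt3)\sqrt{k\log k}>5$, and \eqref{eq:gamma}
follows.
For $k=2,3$ the right side of \eqref{eq:gamma} is negative.
\halmos

Corollary \ref{cor:sharp} requires a matching construction, and is proved at
the end of the next section.

\section{Upper Bounds on the Number of Measurements}\label{sec:sample}

In this section $A\in\R^{m\times n}$ has independent standard normal entries.
As in \cite{RV08,Stojnic09}, the tool is Gordon's theorem \cite{Gordon},
which we use in the form given in \cite[Theorem 9.21]{FR13}.
Let $T$ be a nonempty subset of the Euclidean unit sphere, let $\xi$ be a
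standard normal vector in $\R^n$, and put
$\omega(T)=\E\sup_{h\in T}\xi^th$.
Then, for all $t>0$,
\begin{equation}\label{eq:gordon}
\Pr\Bigl\{\inf_{h\in T}\nmeu{Ah}\le\frac m{\sqrt{m+1}}-\omega(T)-t\Bigr\}
\le e^{-t^2/2} .
\end{equation}
Write $H=\log|\GkS|$.
The next lemma shows that there cannot be many small groups when $H$ is
small.

\begin{lemma}\label{lem:count}
If $H\le k$, then
\[
\sum_{i=1}^g\exp\bigl(-3|G_i|\sqrt{H/k}\bigr)\le2\sqrt{Hk} .
\]
\end{lemma}

\textbf{Proof:}
For $d\le k$, let $N_d$ be the number of groups of size $d$, and put
$s=\lfloor k/d\rfloor\ge k/(2d)$.
Any union of at most $s$ of these groups belongs to $\GkS$.
Hence $2^{\min\{N_d,s\}}\le e^H$, and so $\min\{N_d,s\}\le2H$.
If $N_d>s$, then in addition $(N_d/s)^s\le\binom{N_d}s\le e^H$.
In both cases
\[
N_d\le2H\exp(2dH/k)\le2H\exp\bigl(2d\sqrt{H/k}\bigr).
\]
The sum in question is therefore at most
$2H\sum_{d\ge1}\exp(-d\sqrt{H/k})\le2H\sqrt{k/H}$.
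\halmos

\begin{theorem}\label{thm:upper}
Suppose that $k\le m<n$, that $\zeta\in(0,1)$, and that
\[
\theta:=5\Bigl(\frac Hk\Bigr)^{1/4}+\frac{1+\sqrt{2\log(1/\zeta)}}{\sqrt m}<1 .
\]
Then, with probability at least $1-\zeta$,
\begin{equation}\label{eq:upper}
\mu_k(A,\nmGL{\cdot})\le\Psi\bigl(k,(1-\theta)^2m\bigr).
\end{equation}
\end{theorem}

\textbf{Proof:}
The hypothesis implies that $H<k$.
Put $\rho=(1-\theta)\sqrt m$, $\tau=\sqrt6\,(H/k)^{1/4}$, and
\[
T=\{h\in\R^n:\nmeu{h}=1,\ \nmGL{h}\le\rho\}.
\]
We first show that $\ker A$ misses $T$ with probability at least $1-\zeta$.
For this we may assume that $T$ is nonempty.
Let $\beta_i$ be the positive part of
$\nmeu{\xi_{G_i}}-(1+\tau)\sqrt{|G_i|}$.
For $h\in T$,
\[
\xi^th\le\sum_{i=1}^g\nmeu{\xi_{G_i}}\nmeu{h_{G_i}}
\le(1+\tau)\rho+\Bigl(\sum_{i=1}^g\beta_i^2\Bigr)^{1/2} .
\]
Gaussian concentration gives
$\Pr\{\nmeu{\xi_{G_i}}>\sqrt{|G_i|}+u\}\le e^{-u^2/2}$ for $u\ge0$.
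Hence $\Pr\{\beta_i>u\}\le e^{-\tau^2|G_i|/2}e^{-u^2/2}$, and
$\E\beta_i^2\le2e^{-\tau^2|G_i|/2}$.
By Lemma \ref{lem:count} and the assumption $k\le m$,
\begin{align*}
\omega(T)&\le(1+\tau)\rho+2(Hk)^{1/4}\\
&\le\sqrt m\,\bigl(1-\theta+5(H/k)^{1/4}\bigr)
=\sqrt m-1-\sqrt{2\log(1/\zeta)} .
\end{align*}
Since $m/\sqrt{m+1}>\sqrt m-1$, the claim follows from \eqref{eq:gordon} with
$t=\sqrt{2\log(1/\zeta)}$.

Suppose that $\ker A$ misses $T$, and let $h\in\ker A$ satisfy $\nmGL{h}=1$.
Then $\nmeu{h}<1/\rho$.
Define $f\in\R^n$ by $f_j=\nmeu{h_{G_i}}/\sqrt{|G_i|}$ for $j\in G_i$.
Then $\nmeu{f}=\nmeu{h}$, and $\sum_{j\in\Lambda}f_j=\nmGL{h_\Lambda}$ for
every union of groups $\Lambda$.
In particular $\sum_jf_j=1$.
For $\Lambda\in\GkS$ and $q=|\Lambda|/n$, the Cauchy--Schwarz inequality gives
\[
\nmGL{h_\Lambda}-q
=\sum_{j=1}^n\bigl(\mathbf 1_{\{j\in\Lambda\}}-q\bigr)\Bigl(f_j-\frac1n\Bigr)
\le\sqrt{nq(1-q)}\,\sqrt{\frac1{\rho^2}-\frac1n} .
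\]
Since $q\le k/n\le1/2$, it follows that $\nmGL{h_\Lambda}\le\Psi(k,\rho^2)$.
\halmos

The upper bound \eqref{eq:upper} and the lower bound \eqref{eq:nsc} are values
of the same function $\Psi$.
For fixed $\zeta$, their arguments agree up to factors $1+o(1)$ when
$l\log n$ and $H$ are both $o(k)$.
In this sense the group LASSO with a Gaussian matrix also has the best
possible null space constant, which is the quantity that enters the error
bound \eqref{eq:err}.
\medskip

\textbf{Proof of Corollary \ref{cor:sharp}:}
Since $4k(1-k/n)\ge2k$ and $l\log k=o(k)$, the lower bound for all composite
norms follows from Theorem \ref{thm:main}.
For the upper bound, put $\theta_0=5(H/k)^{1/4}+3/\sqrt k$, which tends to
$0$ by \eqref{eq:regime}.
Let $m$ be the least integer greater than $4k(1-k/n)/(1-\theta_0)^2$.
If $m\ge n$, the identity matrix achieves exact recovery with at most $m$
rows.
Otherwise, apply Theorem \ref{thm:upper} with $\zeta=1/2$, noting that
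$\theta\le\theta_0$.
By the strict form of \eqref{eq:inv}, some $A\in\R^{m\times n}$ has
$\mu_k(A,\nmGL{\cdot})<1/2$.
Exact recovery then follows from \eqref{eq:err}.
\halmos

\section{Conclusions}\label{sec:concl}

For group sizes between $\log(en/k)$ and $k/\log k$, we have found to leading
order the least number of measurements with which a decomposable norm can
recover all group $k$-sparse vectors.
It is $4k(1-k/n)$, and the group LASSO with a Gaussian matrix attains it.
It cannot be lowered by designing the matrix, the norms inside the groups, or
the way in which these norms are combined.

Two questions remain open.
The first is whether a $\gamma$-decomposable norm that is not composite can
do better; Corollary \ref{cor:gamma} limits the gain but does not exclude it.
The second is whether the condition $l\log k=o(k)$ can be weakened to
$l=o(k)$.
The present proof does not give this, because John's theorem costs a power of
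the dimension, which has to be absorbed by the probability that $|G_S|>k$.

\end{document}
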